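\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assume}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Ex}{Example}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cW{\mathcal{W}}
\def\e{\epsilon}
\DeclareMathOperator{\dist}{dist}

\title[The Critical Exponent for Uniqueness]{Dynamic Cournot-Nash Equilibrium: The Critical Exponent for Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

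\begin{document}

\begin{abstract}
We ask how weak the interaction in a dynamic Cournot-Nash game has to be, as a function of the horizon $N$, for the equilibrium to be unique. We work with the convex games of Backhoff-Veraguas and Zhang, and measure the interaction by its Lipschitz constant $L$ in the $p$-Wasserstein distance.

The sharp threshold on $L$ for existence depends on neither $N$ nor $p$, and in potential games it is also the threshold for uniqueness. Non-potential games instead undergo a phase transition at an explicit exponent $p_c>2$. Their uniqueness threshold stays bounded away from zero for $p<p_c$, has exact order $N^{-2/(3p_c)}$ for $p=p_c$, and decays at an explicit exponential rate for $p>p_c$. For $p_c<p<\infty$ and types in the unit ball, the largest distance between two equilibria, over all horizons, is $L^{p_c/(p-p_c)+o(1)}$ as $L\to0$.
\end{abstract}

\maketitle

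\section{Introduction}

This paper is about a game with a continuum of players and $N$ dates. A player learns her type $x\in\R^N$ one coordinate at a time, and chooses her actions $y\in\R^N$ without looking ahead. If $\nu$ is the distribution of actions in the population, she pays
\begin{equation}\label{eq:cost}
F(x,y,\nu)=\tfrac12|x-y|^2+V[\nu](y),\qquad \lambda I_N\le\nabla^2V[\nu]\le\kappa I_N.
\end{equation}
The equilibria of such games, called \emph{dynamic Cournot-Nash equilibria}, were introduced by Acciaio, Backhoff-Veraguas and Jia \cite{ABJ}, who concentrated on the potential case.

Backhoff-Veraguas and Zhang \cite{BZ} removed the potential structure. They proved that the best response is a contraction if $\nu\mapsto\nabla V[\nu](y)$ has a small $\cW_1$-Lipschitz constant $L$ and
\begin{equation}\label{eq:BZ}
\kappa+\lambda\ge 3\cdot5\cdots(2N-1)\,(\kappa-\lambda).
\end{equation}
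For fixed $\lambda<\kappa$ this condition fails once $N$ is large. Does a long horizon really make uniqueness harder? We show that the answer depends on how strongly the interaction reacts to the tails of $\nu$, that is, on the order $p$ of the Wasserstein distance in which it is Lipschitz. The dividing line is
\begin{equation}\label{eq:pc}
p_c:=\frac{2(2+\kappa+\lambda)}{\big(\sqrt{1+\kappa}-\sqrt{1+\lambda}\big)^2}>2.
\end{equation}

Our results are as follows.

In Section 2 we set up the game and bound every finite moment of the best response uniformly in the horizon. We also prove that an equilibrium exists whenever $L<1+\lambda$, for all $N$ and all $p\in[1,\infty]$. The constant $1+\lambda$ is optimal.

In Section 3 we show that the same condition gives uniqueness if the game is potential, or if all information arrives at the first date. The transition described next therefore needs a game that is both dynamic and non-potential.

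In Section 4 we study the threshold $L_p(N)$ for uniqueness in general games. Below it the best response is always a contraction, and above it there are games with a continuum of equilibria. We prove that
\[
L_p(N)\asymp
\begin{cases}
1, & 1\le p<p_c,\\
N^{-2/(3p_c)}, & p=p_c,\\
\Gamma_p^{-N/p}, & p_c<p<\infty,
\end{cases}
\]
with an explicit $\Gamma_p>1$, and we compute $L_p(N)$ exactly for $p\le2$ and $p=\infty$. For instance, $\lambda=0$ and $\kappa=8$ give $p_c=5$ and $L_5(N)\asymp N^{-2/15}$.

In Section 5 we measure how badly uniqueness fails for $p_c<p<\infty$. An arbitrarily weak interaction can then produce several equilibria. For bounded types, however, their distance is at most a power of $L$, whatever the horizon, and we find the optimal power.

In Section 6 we apply the results to the liquidation model of \cite{BZ}.

\subsection{Related Literature}

The optimal transport approach to static Cournot-Nash equilibria is due to Blanchet and Carlier \cite{BC16}, who studied best-response iterations in non-potential games in \cite{BC14}. The work closest to ours is \cite[Section 3]{BZ}, described above. Costs that are $\cW_p$-Lipschitz for a general $p$ appear in \cite{ABJ}, in the approximation of finite games.

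In mean field games, uniqueness for small data and examples of multiplicity are discussed by Bardi and Fischer \cite{BF}. Yan, Ayd{\i}n and Ba\c{s}ar \cite{YAB} obtain horizon-independent contraction for discounted, regularized games. Our case $p\le2$, which already removes \eqref{eq:BZ}, is a standard energy argument of the kind used under displacement monotonicity \cite{MM}. The substance of the present paper is the range $p>2$. For a single agent, Shin, Na and Anitescu \cite{SNA} prove horizon-free perturbation bounds in mean square for linear-quadratic problems. The passage from $L^2$ to $L^p$ on a fixed time interval is studied for forward-backward equations by Meng and Yang \cite{MY}.

Several of our tools come from analysis. By Stein's inequality \cite{St}, the projection onto adapted processes is bounded on $L^p$, $1<p<\infty$, uniformly in $N$. Combined with Meyers' perturbation argument \cite{Me}, this gives horizon-free sensitivity bounds for $p$ near $2$. To reach $p_c$ and go past it we use a special function in the manner of Burkholder; see \cite{Os}. The number $p_c$ has appeared in another setting. For $p\ge2$, the inequality $p\le p_c$ is the condition of Cialdea and Maz'ya \cite{CM} for $L^p$-dissipativity of certain elliptic systems, with extreme eigenvalues $1+\lambda$ and $1+\kappa$. Our moment bound combines the comparison idea of nonlinear Calder\'on-Zygmund theory \cite{Iw} with a stopping argument in the style of Garsia \cite{Ga}. Finally, Section 3 uses the classical principle that a symmetric operator which is bounded in a stronger norm obeys the same bound in the Hilbert norm \cite{La}. None of these results is assumed in our proofs.

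\vspace{10pt}

\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_N$ for the standard basis, and $y_{1:t}$ for $(y_1,\dots,y_t)$, padded with zeros when convenient. Matrices carry the operator norm. For $p\in[1,\infty]$, let $\cP_p$ be the set of probability measures on $\R^N$ with finite $p$-th moment (bounded support if $p=\infty$). It is complete under the Wasserstein distance $\cW_p$. We put $\bar p=\max(p,2)$, and $\cL(Y)$ is the law of $Y$.

Given a filtration $(\cF_t)_{t=1}^N$, we write $\E_t=\E[\,\cdot\,|\cF_t]$. The space $L^q$ consists of $\cF_N$-measurable random vectors in $\R^N$, and $\|Z\|_q$ is the $L^q$ norm of $|Z|$. The operator
\[
Pv:=(\E_1v_1,\dots,\E_Nv_N)
\]
is the orthogonal projection of $L^2$ onto the adapted processes. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\lambda$, $\kappa$ and the exponents involved.

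\section{Existence under Weak Interaction}

In this section we describe the best response by a fixed point equation, estimate it, and apply Schauder's theorem. Throughout, $0\le\lambda<\kappa$ are fixed, $F$ is given by \eqref{eq:cost}, and $\eta$ is the distribution of types.

\begin{assume}\label{ass}
For some $p\in[1,\infty]$ and $L\ge0$:
\begin{enumerate}[(i)]
\item for each $\nu\in\cP_p$, the function $V[\nu]$ is $C^2$ and $\lambda I_N\le\nabla^2V[\nu]\le\kappa I_N$;
\item $|\nabla V[\nu](y)-\nabla V[\nu'](y)|\le L\,\cW_p(\nu,\nu')$ for all $y\in\R^N$ and $\nu,\nu'\in\cP_p$;
\item $\eta\in\cP_{\bar p}$.
\end{enumerate}
\end{assume}

A \emph{game} is a pair $(\eta,V)$ satisfying this assumption. For $p=1$ it is \cite[Assumption 3.1]{BZ} without \eqref{eq:BZ}, except that we ask for a second moment so that the optimal cost is finite.

\begin{definition}
Let $\Pi_c(\eta,\cdot)$ be the set of laws of pairs $(X,Y)$ such that $X\sim\eta$ and, for every $t$, $Y_{1:t}$ is conditionally independent of $X$ given $X_{1:t}$. An equilibrium is a $\hat\pi\in\Pi_c(\eta,\cdot)$ which has second marginal $\hat\nu\in\cP_p$ and minimizes $\int F(x,y,\hat\nu)\,d\pi$ over $\pi\in\Pi_c(\eta,\cdot)$.
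\end{definition}

It is convenient to center the Hessian. Define
\[
m:=1+\frac{\kappa+\lambda}{2},\qquad k:=\frac{\kappa-\lambda}{2m}\in(0,1),\qquad H[\nu](y):=\frac1m\Big(\frac{\kappa+\lambda}{4}|y|^2-V[\nu](y)\Big),
\]
and $f[\nu]:=\nabla H[\nu]$. Then $m(1-k)=1+\lambda$, and $p_c$ is the larger root of $k^2p^2=4(p-1)$. The bounds in Assumption \ref{ass} (i) and (ii) are equivalent to
\begin{equation}\label{eq:f}
\|\nabla^2H[\nu]\|\le k,\qquad |f[\nu]-f[\nu']|\le\frac Lm\,\cW_p(\nu,\nu').
\end{equation}
Let $X\sim\eta$, equipped with its natural filtration.

\begin{lemma}\label{lem:BR}
For each $\nu\in\cP_p$ there is a unique $Y=Y[\nu]\in L^2$ such that
\begin{equation}\label{eq:FOC}
Y=X/m+P\big(f[\nu](Y)\big).
\end{equation}
The law of $(X,Y[\nu])$ is the unique minimizer of $\int F(x,y,\nu)\,d\pi$ over $\Pi_c(\eta,\cdot)$.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:FOC} is a $k$-contraction of $L^2$, which gives the first claim. Let $(X,Y')$ have law in $\Pi_c(\eta,\cdot)$. Its cost is $+\infty$ unless $Y'$ is square integrable, so we assume that it is. The vector $\xi:=\nabla_yF(X,Y,\nu)=m(Y-f[\nu](Y))-X$ is a function of $X$, and $\E[\xi_t|X_{1:t}]=0$ by \eqref{eq:FOC}. By causality $\E[Y'_t-Y_t|X]$ is a function of $X_{1:t}$. Hence $\E\langle\xi,Y'-Y\rangle=0$, and strong convexity yields
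\[
\E F(X,Y',\nu)\ge\E F(X,Y,\nu)+\tfrac{1+\lambda}{2}\,\E|Y'-Y|^2.\qedhere
\]
\end{proof}

Equilibria are therefore in bijection with the fixed points of $\Psi(\nu):=\cL(Y[\nu])$. We first compare $Y[\nu]$ with the fixed point $y[\nu]\in\R^N$ of the contraction $f[\nu]$. By \eqref{eq:f},
\begin{equation}\label{eq:det}
|y[\nu]-y[\nu']|\le\frac{L}{1+\lambda}\,\cW_p(\nu,\nu'),\qquad |y[\delta_0]|\le\frac{|\nabla V[\delta_0](0)|}{1+\lambda}.
\end{equation}

\begin{prop}\label{prop:moments}
For every $\nu\in\cP_p$,
\begin{equation}\label{eq:dom}
|Y[\nu]-y[\nu]|\le\frac{2}{1+\lambda}\sum_{t=1}^N\big(\E_t|X|^2\big)^{1/2}.
\end{equation}
In particular $Y[\nu]\in L^{\bar p}$. Moreover, for each $2\le q<\infty$ there is a constant $c_q$, depending only on $q$, such that
\begin{equation}\label{eq:CZ}
\|Y[\nu]-y[\nu]\|_q\le\frac{c_q}{1+\lambda}\,\|X\|_q.
\end{equation}
\end{prop}

\begin{proof}
We drop $\nu$ from the notation. For $0\le t\le N$, let $Y^t$ be the unique vector with
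\[
Y^t_{1:t}=Y_{1:t},\qquad Y^t_j=f_j(Y^t)\quad\text{for }j>t.
\]
This is the plan the player would follow after date $t$ if all her future types were zero. It exists by the contraction principle and is a Lipschitz function of $Y_{1:t}$. Note that $Y^0=y[\nu]$ and $Y^N=Y$.

The coordinates of $Y-Y^{t-1}$ vanish for $j<t$, while for $j\ge t$
\[
Y_j-Y_j^{t-1}=X_j/m+\E_j\big[f_j(Y)-f_j(Y^{t-1})\big].
\]
By the conditional Minkowski and Jensen inequalities,
\[
\big(\E_t|Y-Y^{t-1}|^2\big)^{1/2}\le\tfrac1m\big(\E_t|X|^2\big)^{1/2}+k\big(\E_t|Y-Y^{t-1}|^2\big)^{1/2}.
\]
Using this at $t$, and at $t+1$ together with the tower property, we obtain
\begin{equation}\label{eq:BMO}
\max\big\{\E_t|Y-Y^{t-1}|^2,\ \E_t|Y-Y^t|^2\big\}\le(1+\lambda)^{-2}\,\E_t|X|^2,\qquad 1\le t\le N.
\end{equation}
Since $Y^t-Y^{t-1}$ is $\cF_t$-measurable, its norm is at most $2(1+\lambda)^{-1}(\E_t|X|^2)^{1/2}$. Summing over $t$ gives \eqref{eq:dom}. Taking $t=1$ in \eqref{eq:BMO} gives \eqref{eq:CZ} for $q=2$.

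Let $q>2$ and $A:=\max_t|Y^t-Y^0|$. For $a>0$ and $i=1,2$, let $\tau_i$ be the first $t$ with $|Y^t-Y^0|>ia$. On $\{A>2a\}$ we have $|Y^{\tau_2}-Y^{\tau_1-1}|>a$. So by \eqref{eq:BMO},
\begin{align*}
a^2\,\PP(A>2a)&\le2\,\E\big[|Y-Y^{\tau_2}|^2;\tau_2\le N\big]+2\,\E\big[|Y-Y^{\tau_1-1}|^2;\tau_1\le N\big]\\
&\le4(1+\lambda)^{-2}\,\E\big[|X|^2;A>a\big].
\end{align*}
Multiply by $a^{q-3}$ and integrate over $(0,n)$. With $A_n:=\min(A/2,n)$, this gives
\[
\frac1q\,\E A_n^q\le\frac{2^q}{(q-2)(1+\lambda)^2}\,\E\big[|X|^2A_n^{q-2}\big].
\]
We apply H\"older's inequality and let $n\to\infty$.
\end{proof}

The proof used that $f[\nu]$ is a deterministic map. For the difference of two best responses we shall only use the following weaker structure. Theorem \ref{thm:threshold} will show that nothing is lost by doing so.

\begin{definition}
A pair $(Z,v)$ on a filtered probability space is admissible if
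\[
v\in L^2,\qquad Z=Pv,\qquad |v|\le k|Z|+1.
\]
We denote by $\Lambda_q(N)$ the supremum of $\|Z\|_q$ over all admissible pairs, on all spaces with $N$ dates.
\end{definition}

Subtracting two copies of \eqref{eq:FOC}, using \eqref{eq:f} and rescaling, we get
\begin{equation}\label{eq:Lip}
\|Y[\nu]-Y[\nu']\|_q\le\Lambda_q(N)\,\frac Lm\,\cW_p(\nu,\nu'),\qquad q\in[1,\infty].
\end{equation}
For an admissible pair we write
\[
S_t:=|Z_{1:t}|,\qquad r_t:=|\E_tv_{1:t}|,\qquad\tilde r_t:=|\E_tv_{1:t-1}|,
\]
with $S_0=\tilde r_1=0$. Since $\E_tv_t=Z_t$, we have
\begin{equation}\label{eq:pyth}
S_t^2-r_t^2=S_{t-1}^2-\tilde r_t^2.
\end{equation}
We also define
\begin{equation}\label{eq:sigma}
\sigma_0:=0,\qquad\sigma_t:=\frac{k+\sqrt{1+(1-k^2)\sigma_{t-1}^2}}{1-k^2}.
\end{equation}

\begin{lemma}\label{lem:path}
Every admissible pair satisfies $\|Z\|_2\le1/(1-k)$, and for all $t$
\[
S_t\le\sigma_t,\qquad r_t\le kS_t+\frac1{1-k^2},\qquad\tilde r_t\le kS_{t-1}+\frac1{1-k^2}.
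\]
\end{lemma}

\begin{proof}
The first claim follows from $\|Z\|_2\le\|v\|_2\le k\|Z\|_2+1$. Put $R:=(\E_t|Z|^2)^{1/2}\ge S_t$. Applying Jensen's inequality to $v_{1:t}$ and to each later coordinate, we find
\[
r_t^2+R^2-S_t^2\le\E_t|v|^2\le(kR+1)^2.
\]
With $\phi(u):=(ku+1)^2-u^2$ and \eqref{eq:pyth}, this reads
\[
\tilde r_t^2-S_{t-1}^2=r_t^2-S_t^2\le\phi(R).
\]
The function $\phi$ is maximal at $u_0:=k/(1-k^2)$ and strictly decreasing afterwards, and $\sigma_t>u_0$ solves $\phi(\sigma_t)=-\sigma_{t-1}^2$. If $S_{t-1}\le\sigma_{t-1}$, then $\phi(R)\ge\phi(\sigma_t)$ and so $S_t\le R\le\sigma_t$.

Next, let $u:=\max(S_t,u_0)$. Then $\phi(R)\le\phi(u)$, so $r_t^2\le u^2+\phi(u)=(ku+1)^2$. Since $ku_0+1=1/(1-k^2)$, this is the bound on $r_t$. The same argument with $u:=\max(S_{t-1},u_0)$ bounds $\tilde r_t$.
\end{proof}

\begin{thm}\label{thm:existence}
Every game with $L<1+\lambda$ has an equilibrium. If $p<\infty$, the actions $Y$ in any equilibrium satisfy
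\[
\|Y\|_{\bar p}\le\frac{c_{\bar p}\|X\|_{\bar p}+|\nabla V[\delta_0](0)|}{1+\lambda-L}.
\]
\end{thm}

\begin{proof}
The bound follows from \eqref{eq:det} and \eqref{eq:CZ}. For existence, consider the map $U\mapsto Y[\cL(U)]$ on $L^{\bar p}$. It is continuous by \eqref{eq:Lip}, as $\Lambda_{\bar p}(N)\le\sigma_N$. By \eqref{eq:det} and \eqref{eq:dom}, it sends a large closed ball into itself. By Schauder's theorem, it suffices to show that the image of this ball is relatively compact.

Let $(\nu_n)$ be bounded in $\cP_p$. By \eqref{eq:det} and \eqref{eq:dom}, all $|Y[\nu_n]|$ are dominated by one random variable $M$ with $\|M\|_{\bar p}<\infty$. By \eqref{eq:f} and Arzel\`a-Ascoli, we may assume that $f[\nu_n]$ converges locally uniformly. The variables
\[
G_{nj}:=\sup_{|y|\le M}\big|f[\nu_n](y)-f[\nu_j](y)\big|
\]
are uniformly bounded by \eqref{eq:f}, and tend to zero a.s.\ as $n,j\to\infty$. The difference $Z:=Y[\nu_n]-Y[\nu_j]$ has the form $Pv$ with $|v|\le k|Z|+G_{nj}$. If $p<\infty$, then $\|Z\|_2\le\|G_{nj}\|_2/(1-k)\to0$, and domination gives $\|Z\|_{\bar p}\to0$. If $p=\infty$, then $M$ is bounded and $\|Z\|_\infty\le\sigma_N\|G_{nj}\|_\infty\to0$.
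\end{proof}

\begin{Ex}\label{ex:sharp}
Let $V[\nu](y)=\frac\lambda2|y|^2-(1+\lambda)\langle\bar\nu,y\rangle$, where $\bar\nu$ is the mean of $\nu$. Then $L=1+\lambda$ for every $p$, and $Y[\nu]=X/(1+\lambda)+\bar\nu$. There is no equilibrium if $\E X\ne0$, and there is a continuum of equilibria if $\E X=0$.
\end{Ex}

\section{Uniqueness in the Potential Case}

We use the potential condition of \cite{ABJ} in integrated form.

\begin{definition}
A game is potential if there is a real function $\cE$ such that, for all finitely supported $\nu_0,\nu_1$ and with $\nu_s:=(1-s)\nu_0+s\nu_1$,
\[
\cE(\nu_1)-\cE(\nu_0)=\int_0^1\!\!\int V[\nu_s]\,d(\nu_1-\nu_0)\,ds.
\]
\end{definition}

No convexity of $\cE$ is required. For $U\in L^{\bar p}$, put $\Theta(U):=f[\cL(U)](U)$. By Lemma \ref{lem:BR}, equilibria correspond to the solutions $Y\in L^{\bar p}$ of
\begin{equation}\label{eq:lift}
Y=X/m+P\,\Theta(Y).
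\end{equation}
By \eqref{eq:f}, $\Theta$ is Lipschitz in $L^{\bar p}$ with constant $k_1:=k+L/m$, and $k_1<1$ exactly when $L<1+\lambda$. The difficulty is that $P$ need not have norm one in $L^{\bar p}$.

\begin{thm}\label{thm:potential}
For all $N$ and all $p\in[1,\infty]$, a potential game with $L<1+\lambda$ has exactly one equilibrium. The iterations $U_{n+1}=X/m+P\,\Theta(U_n)$, started anywhere in $L^{\bar p}$, converge to its actions in $L^2$ at rate $k_1^n$.
\end{thm}

\begin{proof}
Existence is Theorem \ref{thm:existence}. The other claims follow once we show that $\Theta$ is $k_1$-Lipschitz for the $L^2$ norm. Simple random vectors are dense in $L^{\bar p}$. It thus suffices to prove this on the finite-dimensional space $E$ of random vectors that are constant on the cells of a given finite partition. Note that $\Theta(E)\subset E$.

The function $H$ has the potential $\cH(\nu):=\frac1m\big(\frac{\kappa+\lambda}4\int|y|^2d\nu-\cE(\nu)\big)$. For $U,U'\in E$, take $\nu_0=\cL(U)$ and $\nu_1=\cL(U+U')$. Then $\cW_p(\nu_s,\nu_0)\le\|U'\|_\infty$, so by \eqref{eq:f}
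\[
\cH(\nu_1)-\cH(\nu_0)=\int_0^1\E\big[H[\nu_s](U+U')-H[\nu_s](U)\big]ds=\E\langle\Theta(U),U'\rangle+O(\|U'\|_\infty^2).
\]
Hence $\Theta|_E$ is a gradient for the $L^2$ inner product. Being Lipschitz, it has a derivative almost everywhere on $E$, which is self-adjoint almost everywhere. This derivative has norm at most $k_1$ for $\|\cdot\|_{\bar p}$, so its eigenvalues lie in $[-k_1,k_1]$. By self-adjointness, its norm for $\|\cdot\|_2$ is at most $k_1$ as well. Mollifying, we conclude that $\Theta|_E$ is $k_1$-Lipschitz for $\|\cdot\|_2$.
\end{proof}

\begin{remark}
Example \ref{ex:sharp} is potential, so the constant $1+\lambda$ is optimal. The condition $L<1+\lambda$ also gives uniqueness in non-potential games in which $X_1$ determines $X$. In that case $P$ is the identity, and the right side of \eqref{eq:lift} is a contraction of $L^{\bar p}$.
\end{remark}

\section{The Uniqueness Threshold in the Non-Potential Case}

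Let $L_p(N)$ be the supremum of all $L$ such that every game with parameters $N,p,L$ has at most one equilibrium. We first express $L_p(N)$ through admissible pairs, and then determine its behaviour in $N$.

\subsection{From admissible pairs to games}

The next lemma turns a pair into a game. The population interacts through a single number, namely its $L^p$ distance from a finite set of benchmark action paths.

\begin{lemma}\label{lem:game}
Let $0<k'<k$ and $\e,d>0$. There is $\bar s>0$, depending only on $k,k',\e,d$, with the following property. Let $\bar Y$ be a process with finitely many values, at mutual distance at least $d$, and equip it with its natural filtration. Suppose that $Z=Pv\ne0$ and $|v|\le k'|Z|+1$. Then there is a game with
\[
X=m\bar Y,\qquad L=\frac{m(1+\e)}{\|Z\|_p},
\]
in which $\cL(X,\bar Y+sZ)$ is an equilibrium for all $0\le s\le\bar s/(1+\|Z\|_\infty)$. For these $s$ we have $\cW_p(\cL(\bar Y),\cL(\bar Y+sZ))=s\|Z\|_p$.
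\end{lemma}

\begin{proof}
Decreasing $\e$, we may assume $k'(1+2\e)<k$. Let $\Sigma$ be the set of values of $\bar Y$. On each event $\{\bar Y=a\}$, $a\in\Sigma$, we can write
\[
v=B_aZ+g_a,\qquad B_a\text{ symmetric},\qquad\|B_a\|\le k',\qquad|g_a|\le1.
\]
Indeed, split $v=v'+g_a$ with $|v'|\le k'|Z|$, and map $Z$ to $v'$ by a multiple of a reflection.

Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi(y):=\chi_0(\delta\log(2|y|/d))$. This function is supported in $\{|y|<d/2\}$ and equals $1$ for $|y|\le d_0:=\frac d2e^{-2/\delta}$. As it is radial, we can choose $\delta>0$ independently of $N$ so that
\[
|y|\,|\nabla\chi(y)|+|y|^2\,\|\nabla^2\chi(y)\|\le\e.
\]
Define
\[
H_0(y):=\frac12\sum_{a\in\Sigma}\chi(y-a)\langle B_a(y-a),y-a\rangle,\qquad H_1(y):=\sum_{a\in\Sigma}\chi(y-a)\langle g_a,y-a\rangle.
\]
The summands have disjoint supports, and the product rule gives
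\[
\|\nabla^2H_0\|\le k'(1+2\e),\qquad|\nabla H_1|\le1+\e,\qquad\|\nabla^2H_1\|\le2\e/d_0.
\]
Choose $\bar s\in(0,d_0]$ with $k'(1+2\e)+2\e\bar s/d_0\le k$, and set
\[
H[\nu]:=H_0+\vartheta(\nu)H_1,\qquad\vartheta(\nu):=\min\Big\{\bar s,\ \frac{\|\dist(\cdot,\Sigma)\|_{L^p(\nu)}}{\|Z\|_p}\Big\}.
\]
The map $\nu\mapsto\|\dist(\cdot,\Sigma)\|_{L^p(\nu)}$ is $1$-Lipschitz for $\cW_p$. Hence \eqref{eq:f} holds with the stated $L$.

Let $Y:=\bar Y+sZ$ with $s$ as in the statement, and $\nu:=\cL(Y)$. Since $s|Z|<d_0<d/2$, we have $\dist(Y,\Sigma)=s|Z|$. This gives the formula for $\cW_p$, and also $\vartheta(\nu)=s$. Therefore $f[\nu](Y)=sB_{\bar Y}Z+sg_{\bar Y}=sv$, and $Y=\bar Y+sPv$ solves \eqref{eq:FOC}.
\end{proof}

\begin{thm}\label{thm:threshold}
For all $N$ and all $p\in[1,\infty]$, we have $L_p(N)=m/\Lambda_p(N)$. Moreover:
\begin{enumerate}[(i)]
\item If $L<L_p(N)$, then in every game $\Psi$ is a contraction of $(\cP_p,\cW_p)$ with constant $L/L_p(N)$.
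\item If $L>L_p(N)$, then some game with finitely many types has a continuum of equilibria.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to prove (i) and (ii) with $m/\Lambda_p(N)$ in place of $L_p(N)$. Then (i) follows from \eqref{eq:Lip} with $q=p$.

For (ii), take an admissible pair with $L\|Z\|_p>m$. It is bounded by Lemma \ref{lem:path}. So for $\delta>0$ the adapted process $\bar Y_t:=\lfloor Z_t/\delta\rfloor$ has finitely many values. Let $(\cG_t)$ be its filtration, and put
\[
v':=\E[v|\cG_N],\qquad Z'_t:=\E[v'_t|\cG_t]=\E[Z_t|\cG_t].
\]
Then $|Z'-Z|\le\delta\sqrt N$, and as $\delta\to0$
\[
|v'|\le k|Z'|+1+\delta\sqrt N\le(k-\delta)|Z'|+1+O(\delta).
\]
Divide $(Z',v')$ by the constant $1+O(\delta)$ and apply Lemma \ref{lem:game} with $k'=k-\delta$. For small $\delta$ and $\e$, the resulting game has Lipschitz constant below $L$.
\end{proof}

\subsection{A one-step estimate}

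Fix $2<p<\infty$ and an admissible pair. We follow the evolution of
\[
U_t:=S_t^{p-1}(kS_t-r_t),\qquad\tilde U_t:=S_{t-1}^{p-1}(kS_{t-1}-\tilde r_t),\qquad U_0:=0.
\]
These variables are bounded by Lemma \ref{lem:path}. The step from $U_{t-1}$ to $\tilde U_t$ accounts for new information. By Jensen's inequality $\E_{t-1}\tilde r_t\ge r_{t-1}$ for $t\ge2$, and $\tilde U_1=0$. Hence
\begin{equation}\label{eq:info}
\E\tilde U_t\le\E U_{t-1}.
\end{equation}

The step from $\tilde U_t$ to $U_t$ accounts for the action. Let $\Delta$ be the common value in \eqref{eq:pyth}, and put $\rho(s):=\sqrt{1-\Delta/s^2}$. As $s$ runs from $S_{t-1}$ to $S_t$, the function $s^p(k-\rho(s))$ runs continuously from $\tilde U_t$ to $U_t$. Since $s\rho'=1/\rho-\rho$, its derivative is $-s^{p-1}\psi(\rho(s))$, where
\[
\psi(\rho):=(p-1)\rho+\frac1\rho-kp.
\]
Let $\psi^\pm$ be the positive and negative parts of $\psi$, and let $I_t^\pm:=\int_{S_{t-1}}^{S_t}s^{p-1}\psi^\pm(\rho(s))\,ds$. Then $U_t-\tilde U_t=I_t^--I_t^+$, and \eqref{eq:info} yields
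\begin{equation}\label{eq:energy}
\E U_n+\sum_{t\le n}\E I_t^+\le\sum_{t\le n}\E I_t^-,\qquad 0\le n\le N.
\end{equation}

The minimum of $\psi$ is $2\sqrt{p-1}-kp$, which is positive exactly when $p<p_c$. For $p\ge p_c$ we have
\[
\psi(\rho)=\frac{(p-1)(\rho-\rho_-)(\rho-\rho_+)}{\rho},\qquad\rho_\pm:=\frac{kp\pm\sqrt{k^2p^2-4(p-1)}}{2(p-1)}.
\]
Here $0<\rho_-\le\rho_+<k$, because $\psi(k)=1/k-k>0$ and $(\rho_-+\rho_+)/2<k$. Define
\begin{equation}\label{eq:Gamma}
h(\rho):=\frac{k-\rho}{(1-\rho^2)^{p/2}},\qquad\Gamma_p:=\frac{h(\rho_+)}{h(\rho_-)},\qquad\rho_1:=\frac{\rho_++k}{2}.
\end{equation}
Since $h'(\rho)=-\rho\,\psi(\rho)(1-\rho^2)^{-p/2-1}$, the function $h$ decreases on $[0,\rho_-]$ and increases on $[\rho_-,\rho_+]$. Thus $\Gamma_{p_c}=1$, and $\Gamma_p>1$ for $p>p_c$.

\begin{lemma}\label{lem:step}
Let $p_c\le p<\infty$ and $0<\e\le\rho_1-\rho_+$. Then
\[
I_t^-\le(\Gamma_p-1)\,\tilde U_t^+,\qquad S_t^p-S_{t-1}^p\le C(\rho_+-\rho_-+\e)\,\tilde U_t^++2\e^{-2}I_t^+.
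\]
\end{lemma}

\begin{proof}
Let $J:=(\rho_--\e,\rho_++\e)$. Outside $J$ we have $\psi\ge(p-1)\e^2$. For $\rho\le1$ this follows from the factorization, and $\psi$ is increasing on $[1,\infty)$. So the set $\{\rho(s)\notin J\}$ contributes at most $2\e^{-2}I_t^+$ to $S_t^p-S_{t-1}^p=\int_{S_{t-1}}^{S_t}ps^{p-1}ds$.

If $\tilde r_t\ge\rho_1S_{t-1}$, then $s^2\rho(s)^2=\tilde r_t^2+s^2-S_{t-1}^2\ge\rho_1^2s^2$. In this case $\rho(s)$ never enters $J$ and $I_t^-=0$, so both claims hold.

Otherwise $0<\Delta\le S_{t-1}^2$, the function $\rho(s)$ is increasing, and
\[
s^p=\Delta^{p/2}(1-\rho(s)^2)^{-p/2},\qquad s^p(k-\rho(s))=\Delta^{p/2}h(\rho(s)),\qquad\tilde U_t\ge(k-\rho_1)\Delta^{p/2}.
\]
The function $(1-\rho^2)^{-p/2}$ is Lipschitz on $[0,\rho_1]$. Hence the set $\{\rho(s)\in J\}$ contributes at most $C|J|\,\tilde U_t$, which proves the second claim. Finally, $I_t^-=0$ unless $\rho(S_{t-1})<\rho_+$. In the latter case $\tilde U_t\ge\Delta^{p/2}h(\rho_-)$ and $I_t^-\le\Delta^{p/2}(h(\rho_+)-h(\rho_-))$, which proves the first claim.
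\end{proof}

\subsection{Dependence on the horizon}

The estimates above are matched by pairs in which $Z$ grows geometrically until a random time.

\begin{lemma}\label{lem:ladder}
Let $N\ge2$ and $0<\alpha<\beta<k'\le k$, and put
\[
\theta:=\sqrt{\frac{1-\alpha^2}{1-\beta^2}},\qquad\zeta:=\frac{k'-\beta}{k'-\alpha}.
\]
Let $\tau\in\{1,\dots,N\}$ satisfy $\PP(\tau\ge t)=\frac12\zeta^{t-2}$ for $2\le t\le N$, and let $\cF_t$ be generated by $\min(\tau,t)$. Then there is a pair $Z=Pv$ with $|v|\le k'|Z|+1$ and $|Z|=\frac12\theta^{\tau-1}$.
\end{lemma}

\begin{proof}
Put $s_0:=0$, and for $t\ge1$ put $s_t:=\frac12\theta^{t-1}$ and $z_t:=(s_t^2-s_{t-1}^2)^{1/2}$. Define $u^t\in\operatorname{span}(e_1,\dots,e_t)$ by
\[
u^1:=e_1,\qquad\beta s_tu^t:=\alpha s_{t-1}u^{t-1}+z_te_t\quad(t\ge2).
\]
These are unit vectors, because $\alpha^2s_{t-1}^2+z_t^2=\beta^2s_t^2$ for $t\ge2$. Set
\[
v:=\begin{cases}
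(2-\alpha)s_1u^1, & \tau=1,\\
k's_\tau u^\tau, & 1<\tau<N,\\
\beta s_Nu^N, & \tau=N.
\end{cases}
\]
Since $(1-\zeta)k'+\zeta\alpha=\beta$, backward induction gives $\E[v_{1:t}|\tau\ge t]=\beta s_tu^t$ for $t\ge2$. It follows that $\E v_1=\frac12(2-\alpha)s_1+\frac12\alpha s_1=z_1$. As $v_t=0$ on $\{\tau<t\}$, we get $Z_t=z_t1_{\{\tau\ge t\}}$ and $|Z|=s_\tau$. Finally, $|v|\le1$ on $\{\tau=1\}$, and $|v|\le k'|Z|$ elsewhere.
\end{proof}

We can now prove the main result of this section.

\begin{thm}\label{thm:main}
With $p_c$, $\sigma_N$ and $\Gamma_p$ as in \eqref{eq:pc}, \eqref{eq:sigma} and \eqref{eq:Gamma}, the following hold for all $N\ge1$.
\begin{enumerate}[(i)]
\item If $1\le p\le2$, then $L_p(N)=1+\lambda$.
\item If $2<p<p_c$, then $0<m\big(\frac{2\sqrt{p-1}}{p}-k\big)\le L_p(N)\le1+\lambda$.
\item If $p=p_c$, then $L_p(N)\asymp N^{-2/(3p_c)}$.
\item If $p_c<p<\infty$, then $L_p(N)\asymp\Gamma_p^{-N/p}$.
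\item If $p=\infty$, then $L_p(N)=m/\sigma_N\asymp(1-k^2)^{N/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{thm:threshold}, we have to estimate $\Lambda_p(N)$. \textit{Step 1} treats $p<p_c$. \textit{Step 2} and \textit{Step 3} give the upper and lower bounds for $p_c\le p<\infty$, and \textit{Step 4} treats $p=\infty$.

\vspace{5pt}
\textit{Step 1:} The deterministic pair $Z=v=e_1/(1-k)$ shows that $\Lambda_p(N)\ge1/(1-k)$ for all $p$. With the $L^2$ bound of Lemma \ref{lem:path}, this proves (i). For $2<p<p_c$ we have $I_t^-=0$. Also $U_N\ge-S_N^{p-1}$, since $r_N=|v|$. So \eqref{eq:energy} gives
\[
\Big(\frac{2\sqrt{p-1}}{p}-k\Big)\E S_N^p\le\sum_{t\le N}\E I_t^+\le\E S_N^{p-1},
\]
and (ii) follows from H\"older's inequality.

\vspace{5pt}
\textit{Step 2:} Let $p_c\le p<\infty$, and write
\[
b_t:=\frac{\E S_t^{p-1}}{1-k^2},\qquad w_n:=\sum_{t\le n}\E\tilde U_t^+.
\]
By Lemma \ref{lem:path}, both $\E U_t^-$ and $\E\tilde U_t^-$ are at most $b_t$. By \eqref{eq:energy} and Lemma \ref{lem:step},
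\[
\E U_n+\sum_{t\le n}\E I_t^+\le(\Gamma_p-1)w_n.
\]
Together with \eqref{eq:info}, this gives
\[
w_n-w_{n-1}\le\E U_{n-1}+b_n\le(\Gamma_p-1)w_{n-1}+b_n,
\]
and hence $w_n\le\sum_{t\le n}\Gamma_p^{n-t}b_t$. Summing the second inequality of Lemma \ref{lem:step}, we obtain
\begin{equation}\label{eq:master}
\E S_n^p\le C(\rho_+-\rho_-+\e)\,w_n+2\e^{-2}\big(b_n+(\Gamma_p-1)w_n\big).
\end{equation}

Suppose $p=p_c$. Then $\rho_-=\rho_+$ and $\Gamma_p=1$, while $b_t\le C$ by Step 1 applied to the exponent $p_c-1$. So \eqref{eq:master} gives $\E S_N^p\le C(\e N+\e^{-2})$. The choice $\e=(\rho_1-\rho_+)N^{-1/3}$ yields $\E S_N^p\le CN^{2/3}$.

Suppose $p>p_c$. Take $\e=\rho_1-\rho_+$ and let $M:=\max_{n\le N}\Gamma_p^{-n}\E S_n^p<\infty$. By H\"older's inequality $b_t\le C(M\Gamma_p^t)^{1-1/p}$, so \eqref{eq:master} gives
\[
M\le C\sum_{t\le N}\Gamma_p^{-t}b_t\le CM^{1-1/p}\sum_{t\ge1}\Gamma_p^{-t/p}.
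\]
Hence $M\le C$, that is, $\E S_N^p\le C\,\Gamma_p^N$.

\vspace{5pt}
\textit{Step 3:} By Step 1 we may assume $N\ge2$. Apply Lemma \ref{lem:ladder} with $k'=k$. Then $\zeta\theta^p=h(\beta)/h(\alpha)$, and $\PP(\tau=t)\ge\frac12(1-\zeta)\zeta^{t-2}$ for $2\le t\le N$. Therefore
\[
\Lambda_p(N)^p\ge2^{-p-1}(1-\zeta)\sum_{j=0}^{N-2}\Big(\frac{h(\beta)}{h(\alpha)}\Big)^j.
\]
For $p>p_c$, the choice $(\alpha,\beta)=(\rho_-,\rho_+)$ gives $\Lambda_p(N)^p\ge c\,\Gamma_p^N$, which completes (iv).

For $p=p_c$, take $\alpha=\rho_+$ and $\beta=\rho_++(\rho_1-\rho_+)N^{-1/3}$. Then $1-\zeta=\frac12N^{-1/3}$. On $[\rho_+,\rho_1]$ we have $|(\log h)'(\rho)|\le C(\rho-\rho_+)^2$, and so $h(\beta)/h(\alpha)\ge e^{-C/N}$. It follows that $\Lambda_p(N)^p\ge cN^{2/3}$, which completes (iii).

\vspace{5pt}
\textit{Step 4:} Lemma \ref{lem:path} gives $\Lambda_\infty(N)\le\sigma_N$. For the converse, let $\zeta\in(0,1)$, let $\tau\in\{1,\dots,N\}$ satisfy $\PP(\tau\ge t)=\zeta^{t-1}$, and let $\cF_t$ be generated by $\min(\tau,t)$. Put $z_t:=k\sigma_t+1$, so that $z_t^2=\sigma_t^2-\sigma_{t-1}^2$. Define $v:=z_\tau e_\tau$ on $\{\tau<N\}$ and $v:=(1-\zeta)z_Ne_N$ on $\{\tau=N\}$. Then $Z=Pv$ satisfies
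\[
Z_t=(1-\zeta)z_t1_{\{\tau\ge t\}},\qquad|Z|=(1-\zeta)\sigma_\tau,\qquad|v|\le k|Z|+1+\zeta\sigma_N.
\]
Dividing by $1+\zeta\sigma_N$ and letting $\zeta\to0$, we get $\Lambda_\infty(N)=\sigma_N$. Finally, \eqref{eq:sigma} shows that $0\le\sigma_t-\sigma_{t-1}/\sqrt{1-k^2}\le1/(1-k)=\sigma_1$. Hence $\sigma_N\asymp(1-k^2)^{-N/2}$.
\end{proof}

\begin{remark}
The transition does not rely on correlated types. In Steps 3 and 4 we can write $\tau=\max\{t\le N:\xi_2=\dots=\xi_t=1\}$ with independent Bernoulli variables $\xi_1,\dots,\xi_N$, and $Pv$ is unchanged in the filtration of $\xi$. After rescaling as in the proof of Theorem \ref{thm:threshold}, Lemma \ref{lem:game} applies with $\bar Y=\xi$. So (iii)--(v) remain true for games whose types are independent across dates and take two values.
\end{remark}

\section{The Size of the Set of Equilibria}

For $p>p_c$, no positive $L$ guarantees uniqueness at all horizons. We now show that, for finite $p$, a weak interaction still forces all equilibria to be close. Let $D_p(L)$ be the supremum of $\cW_p(\nu,\nu')$ over all horizons $N$, all games with parameters $N,p,L$ and $|X|\le1$, and all fixed points $\nu,\nu'$ of $\Psi$.

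\begin{thm}\label{thm:diameter}
For $p_c<p<\infty$,
\[
\lim_{L\to0}\frac{\log D_p(L)}{\log L}=\frac{p_c}{p-p_c}.
\]
\end{thm}

\begin{proof}
\textit{Step 1:} We bound $D_p(L)$ from above for $L\le(1+\lambda)/2$. Let $\nu,\nu'$ be fixed points, and put $D:=\cW_p(\nu,\nu')$ and $Z:=Y[\nu]-Y[\nu']$. Then $D\le\|Z\|_p$. Fix exponents $2<q<p_c$ and $p<r<\infty$. By \eqref{eq:Lip} and Theorem \ref{thm:main} (ii),
\[
\|Z\|_q\le CLD.
\]
By \eqref{eq:det} and \eqref{eq:CZ},
\[
\|Z\|_r\le\frac{2c_r+LD}{1+\lambda}\le2c_r+\tfrac12\|Z\|_r,
\]
and so $\|Z\|_r\le4c_r$. Define $\gamma\in(0,1)$ by $1/p=\gamma/q+(1-\gamma)/r$. H\"older's inequality gives $D\le C(LD)^\gamma$, and therefore
\[
D_p(L)\le CL^{\gamma/(1-\gamma)}.
\]
As $q\uparrow p_c$ and $r\to\infty$, the exponent $\gamma/(1-\gamma)$ tends to $p_c/(p-p_c)$.

\vspace{5pt}
\textit{Step 2:} We bound $D_p(L)$ from below. Fix $q\in(p_c,p)$, and let $\alpha<\beta$ be the roots $\rho_-<\rho_+$ for the exponent $q$. In Lemma \ref{lem:ladder}, the choice $k'=k$ would give $\zeta\theta^q=\Gamma_q>1$. We can thus fix $k'\in(\beta,k)$ with $\zeta\theta^q\ge1$. Then $\PP(\tau=N)\ge\frac12\theta^{-qN}$, so the resulting pair satisfies
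\[
\|Z\|_p\ge c_0\,\theta^{N(1-q/p)},\qquad1+\|Z\|_\infty\le2\theta^N,
\]
with $c_0>0$ independent of $N$.

The process $\bar Y_t:=\frac1m1_{\{\tau=t-1\}}$ generates the filtration of Lemma \ref{lem:ladder}. Its values are at mutual distance at least $1/m$, and $|m\bar Y|\le1$. So Lemma \ref{lem:game} applies with $\e=1$ and $d=1/m$, and $\bar s$ does not depend on $N$.

Given $0<L\le1$, take the least $N\ge2$ with $c_0\theta^{N(1-q/p)}\ge2m/L$. Then $\theta^N\le CL^{-p/(p-q)}$, and the game of Lemma \ref{lem:game} has Lipschitz constant at most $L$. Hence
\[
D_p(L)\ge\frac{\bar s\,\|Z\|_p}{1+\|Z\|_\infty}\ge c\,\theta^{-Nq/p}\ge cL^{q/(p-q)}.
\]
As $q\downarrow p_c$, the exponent $q/(p-q)$ tends to $p_c/(p-p_c)$.
\end{proof}

\section{Application to Optimal Liquidation}

In the price impact model of \cite[Section 4]{BZ}, $y_t$ is the number of shares sold at date $t$ and $x$ is the noise in the price. We allow a general inventory penalty, and an impact that may respond to the tails of the order distribution:
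\[
V[\nu](y)=\big(K-\tfrac12\big)|y|^2+g(y)+\langle M[\nu],y\rangle.
\]
Here $K\ge\frac12$ is the transaction cost, and $g$ is $C^2$ with $0\le\nabla^2g\le aI_N$ for some $a>0$. The cumulative impact $M:\cP_p\to\R^N$ is $L$-Lipschitz, and $\eta\in\cP_{\bar p}$. Assumption \ref{ass} holds with $\lambda=2K-1$ and $\kappa=\lambda+a$. Theorems \ref{thm:existence}, \ref{thm:threshold} and \ref{thm:main} give the following.

\begin{cor}
If $L<2K$, the liquidation game has an equilibrium. Suppose in addition that $p\le2$, or that $2<p<\infty$ and
\[
L<(4K+a)\frac{\sqrt{p-1}}{p}-\frac a2.
\]
Then the equilibrium is unique, and the iterations $\nu_{n+1}=\Psi(\nu_n)$ converge geometrically to its distribution of actions.
\end{cor}

\begin{Ex}
In \cite{BZ}, $g(y)$ equals $A(Q_0-\sum_ty_t)^2$ up to a linear term, and $M_t[\nu]=\sum_{j\le t}\bar\nu_j$. One can take $p=1$ and $L=N$. The equilibrium is therefore unique as soon as $2K>N$, for every inventory cost $A\ge0$. By comparison, \eqref{eq:BZ} alone requires $2K-1\ge\big(3\cdot5\cdots(2N-1)-1\big)AN$.
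\end{Ex}

\end{document}
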